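\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{\mathbb{V}ar}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Cox Regression from One Post-Diagnosis Measurement of a Finite-Memory Covariate -- a Synthetic-Cohort Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prevalent cases of a biobank are examined after their diagnosis. By then the disease may have changed their habits, or their memory of them, and only the survivors are seen. We show that a Cox model with internal time-dependent covariates can nevertheless be estimated at an almost parametric rate from the recruitment survey alone, using the ages at diagnosis and one covariate measurement per participant. We assume that recruitment is independent of the life history apart from survival, that covariates and transition intensities are bounded, that the covariates do not jump at the moment of diagnosis, and that the post-diagnosis process has finite memory. The last condition holds for every finite-state Markov covariate, whatever its age- and state-dependent rates of change and of death. No intensity needs to be smooth. Under a rank condition, a pairwise estimator is $\sqrt n$-consistent and asymptotically normal. Without it, a second estimator attains the rate $\sqrt{\log n/n}$ uniformly, and for a binary Markov exposure this is the exact minimax rate. If arbitrary dependence on disease duration is allowed, the minimax rate is $n^{-1/3}$. For finite-state Markov covariates, the same construction applied to incident cases removes regression dilution without repeat measurements.
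\end{abstract}

{\bf keywords:} Biobank; Left truncation; Minimax rate; Prevalent; Recall bias; Reverse causation; Time-dependent covariates.

\section{Introduction}

A biobank recruits adults over a range of ages, examines them, and follows them through health registries. Many of the diagnoses it records precede recruitment. \cite{keret} showed that these ``prevalent'' cases can substantially sharpen a Cox regression for the age at onset. In their analysis of bladder cancer in the UK Biobank, the number of replicated genetic associations rose from six to eleven.

Genotypes do not change, but most modifiable risk factors do. A patient who smoked at diagnosis may have quit by recruitment, and may have quit because of the diagnosis. Asking about the past replaces this problem by recall bias. In both cases the exposure also affects who survives to be asked. Keret and Gorfine identify two obstacles to time-dependent covariates. One is recall bias, which they regard as inherent in prevalent data. The other is that their method exchanges outcomes between participants, and so needs covariate trajectories beyond the ages at which they were observed.

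We ask how accurately the effect of the covariate value \emph{at onset} can be estimated when that value is never observed. An obvious approach uses only recently diagnosed cases. Its bias vanishes only if almost all prevalent cases are discarded, and it converges at rate $n^{-1/3}$. An estimator this slow adds nothing, to first order, to a prospective analysis.

Delayed entry offers a better approach. The patients diagnosed at age 50 are never examined at 50, but some of them are examined at 60. Patients diagnosed before 50 are examined at both ages, because different participants are recruited at different ages. Form a linear combination of the earlier cohorts that matches the age-50 cohort at 60. If the covariate is a finite-state Markov process, all these cohorts pass from 50 to 60 through the same invertible transition matrix. The combination must therefore also match at 50, where it can be observed. This one step undoes both the change of habits and the selective mortality.

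\subsection{Related Work}

\cite{keiding} developed the statistical relations between incidence, prevalence and retrospectively reported onset ages in the illness-death model. Likelihoods that combine prevalent and incident cases were studied by \cite{saarela} and \cite{vakulenko}. The pairwise pseudolikelihood of \cite{keret} is a computable substitute for such a likelihood. It uses Cox models for mortality and censoring, with time-fixed or exogenous covariates. \cite{gorfine} and \cite{zucker} use prevalent cases to estimate cumulative incidence. In case-control studies, \cite{begg} and \cite{maziarz} correct for the survival of prevalent cases. The regression methods among these take the exposure at onset as known.

Infrequently updated covariates bias the partial likelihood (PL) in prospective data too \citep{liestol}. The usual correction for this regression dilution needs repeat measurements \citep{clarke}. \cite{cao} use kernel weights to favour measurements close to the event, at a rate slower than $\sqrt n$.

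Our construction borrows several ideas. Learning Markov dynamics from repeated cross-sections, with a time-invariant label as an instrument, is familiar in econometrics \citep{moffitt}; here the label is the age at diagnosis. Matching one unit by a combination of others is the synthetic control principle \citep{abadie}. \cite{heise} used a Markov product rule to extrapolate panel correlations to lag zero. Our estimating equation is of the type of \cite{mantel}. To remove the rank condition we combine defensive forecasting \citep{vovk} with the least-squares potential of \cite{lai}. We know of no earlier result giving a near-parametric rate for Cox regression from a single post-diagnosis measurement with unspecified transition rates.

\subsection{Our Contribution}

We work with independent recruitment, bounded covariates and intensities, and no covariate jump at diagnosis. We introduce a finite-memory condition and verify it for Markov covariates, for covariates with linear drift and, on suitable age windows, for hidden Markov models (Lemma 1).

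Under finite memory and a rank condition, the recruitment survey gives a $\sqrt n$-consistent, asymptotically normal estimator (Theorem 1). The rank condition can fail in ordinary situations, for instance when habits do not change and all diagnosis cohorts look alike. Our main result is that dropping it costs only a factor $\sqrt{\log n}$, uniformly over the model (Theorem 2). For a binary exposure, we show that this factor is necessary, that the best rate without finite memory is $n^{-1/3}$, and that a jump at diagnosis destroys identifiability (Theorem 3). Two corollaries concern the incident cases.

\section{Methodology}

Let $T_1$ and $T_2$ be the ages at diagnosis and death, with $T_1=\infty$ if death comes first. Everyone is healthy at age 0. While alive, a person carries a piecewise constant covariate process $Z(t)\in[-1,1]^p$, which may affect mortality and may respond to the disease. Write $Z_{[a]}$ for its $a$th coordinate, and put $Z_{[0]}=1$. The onset intensity of a healthy person is
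\begin{equation}\label{cox}
h_{012}(t)\exp\{\beta^{oT}Z(t-)\},
\end{equation}
where $h_{012}$ is unspecified and $\beta^o$ lies in a compact convex set $\cB$.

After diagnosis, $Z(t)$ is whatever would be recorded at age $t$. It may be the current habit. It may also be the patient's current recollection of the habit at diagnosis, provided that the recollection is initially correct.

A participant recruited at age $R$ is drawn from those alive at that age. We observe $R$, the single value $Z=Z(R)$, the indicator $H=I(T_1>R)$ of being healthy, and $T_1$ when $H=0$. We call $n$ independent observations of this form the \emph{survey}. Define $v_a$, for $s\le t$, and $\pi_f$, for a bounded function $f$, by
\begin{align*}
v_a(s,t)\,ds&=\E\{Z_{[a]}(t)I(T_1\in ds)\mid T_2>t\},\qquad a=0,\dots,p,\\
\pi_f(t)&=\E[f\{Z(t)\}I(T_1>t)\mid T_2>t].
\end{align*}
These describe the prevalent and the healthy participants recruited at age $t$. Since $Z$ does not jump at diagnosis, Eq.~\eqref{cox} gives, for almost every $t$,
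\begin{equation}\label{diag}
v_a(t,t)=h_{012}(t)\E\{Z_{[a]}(t)e^{\beta^{oT}Z(t)}I(T_1>t)\mid T_2>t\}.
\end{equation}
The Cox model thus concerns the diagonal $s=t$, whereas the prevalent cases lie in the open triangle $s<t$.

\subsection{The Proposed Approach}

Fix a target window $\cT=[t_1,t_2)$ and a late window $\cL=[t_2,t_3]$. Choose the unit of age so that $t_2-t_1=1$. Let $\psi=\psi(R,Z)\in[-1,1]^d$ be a known row vector of features. The \emph{signature} $x(s)$ of the cohort diagnosed at age $s<t_2$ describes how that cohort looks among the late recruits:
\[
x(s)\,ds=\E\{\psi\,I(T_1\in ds)\mid R\in\cL\}.
\]
We say that the process has \emph{finite memory} if there are bounded Lipschitz column vectors $b_a(t)$, otherwise unknown, such that
\begin{equation}\label{fm}
v_a(s,t)=x(s)b_a(t),\qquad s\le t,\quad t\in\cT,\quad a=0,\dots,p.
\end{equation}
Two combinations of cohorts with the same signature then agree at every age in $\cT$ by which all their members have been diagnosed.

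To see when this holds, consider a row-vector process $\varphi(t)\in[-1,1]^{d'}$, defined for $t\ge T_1$ and zero after death. Suppose that, for fixed vectors $e_0,\dots,e_p$,
\begin{equation}\label{lin}
Z_{[a]}(t)I(T_2>t)=\varphi(t)e_a,\qquad \varphi(t)-\int_{T_1}^t\varphi(u)A(u)\,du\ \text{ is a martingale}.
\end{equation}
Here $A$ is an unknown, nonrandom, measurable matrix function. Its absolute row sums are at most $2\Lambda$, where $\Lambda$ is also our bound on the total transition intensity. There are three main examples.
\begin{enumerate}[label=(\roman*)]
\item \emph{Markov covariates.} $Z$ takes finitely many values. After diagnosis, its rates of change and the death rate depend arbitrarily on age and on its current value. Take $\varphi$ to be the vector of state indicators.
\item \emph{Linear drift.} After diagnosis, the expected rate of change of $Z$ is affine in $Z$, with age-dependent coefficients, and mortality depends on age only. Take $\varphi=(1,Z^T)$ while alive. Continuous exposures and time-fixed confounders are allowed.
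\item \emph{Hidden Markov covariates.} $Z$ is a function of an unobserved finite-state chain that behaves as in (i). The hidden states can represent disease stages, frailty classes or phase-type duration effects.
\end{enumerate}
None of these restricts the behaviour of $Z$, or mortality, before diagnosis.

\begin{lemma}
Suppose that Eq.~\eqref{lin} holds, with bounded intensities and independent recruitment (A.1 and A.3 in Appendix A.1).
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ is a known function of $Z$ while alive, and $t_3-t_2\le1/(4\Lambda)$, then Eq.~\eqref{fm} holds with $\psi=\varphi(R)$. The bounds on $b_a$ do not depend on the law.
\item In general there are at most $d'$ exceptional ages with the following property. If $[t_1,t_2]$ contains none of them, then Eq.~\eqref{fm} holds when $\psi$ lists the variables $Z_{[a]}I(R\in J)$ over the intervals $J$ of any sufficiently fine partition of $\cL$. Here the exceptional ages, the required fineness and the bounds may depend on the law.
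\end{enumerate}
\end{lemma}

\subsection{Cox Model -- The Pairwise Estimating Equation}

Divide $\cT$ into $K$ equal bins $B_1,\dots,B_K$, and let $n_k$ be the number of participants recruited in $B_k$. For each bin we shall construct a weight function $W_k(s)$ that vanishes for $s\ge\inf B_k$. It combines earlier cohorts into a synthetic copy of a newly diagnosed one. Pair each prevalent case with the healthy participants recruited in the same bin, and put
\begin{equation}\label{U}
\widehat U(\beta)=\sum_{k:\,n_k\ge2}\frac1{n_k(n_k-1)}\sum_{\substack{i\ne j\\R_i,R_j\in B_k}}W_k(T_{1i})\,H_j\,(Z_i-Z_j)e^{\beta^TZ_j}.
\end{equation}
The estimator $\widehat\beta$ minimizes the Euclidean norm $|\widehat U(\beta)|$ over $\cB$. Every covariate in Eq.~\eqref{U} is used at the age at which it was measured, so no trajectory is needed.

\subsection{Cox Model -- Estimation of the Weights}

The weights are computed from the $n_L$ participants recruited in $\cL$.

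\medskip\noindent\underline{\textbf{Instrumental weights}}: Let $\chi(s)\in\mathbb R^d$ be a bounded column vector that vanishes for $s\ge t_1$, such as the indicators of $d$ early diagnosis intervals. Suppose that $M=\int\chi(s)x(s)\,ds$ is invertible. By Eq.~\eqref{fm}, $\int\chi(s)v_a(s,t)\,ds=Mb_a(t)$, so
\begin{equation}\label{id}
v_a(t,t)=x(t)M^{-1}\int\chi(s)v_a(s,t)\,ds .
\end{equation}
The right side involves no limit towards the diagonal. Take $K=\lceil n^{2/3}\rceil$ and $W_k(s)=\widehat X_k\widehat M^{-1}\chi(s)$, where
\[
\widehat X_k=\frac1{n_L}\sum_{R_i\in\cL}I(T_{1i}\in B_k)\psi_i,\qquad
\widehat M=\frac1{n_L}\sum_{R_i\in\cL}\chi(T_{1i})\psi_i .
\]
For a binary Markov exposure, a suitable $\chi$ exists exactly when the exposed fraction among late recruits diagnosed before $t_1$ varies with the age at diagnosis.

\medskip\noindent\underline{\textbf{Calibrated weights}}: In general $M$ may be singular, and signatures may enter new directions at unknown ages. Since $x$ is merely bounded, it cannot be estimated pointwise at any uniform rate. We therefore replace it by sequential forecasts. These need not be accurate, as long as their errors are nearly orthogonal to the forecasts themselves.

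Take $K=\lceil\sqrt n\rceil$, and divide $\cT$ into $N=K^2$ equal cells $I_1,\dots,I_N$. Draw $\nu\sim\mathrm{Poisson}(n_L/2)$, which serves only to make the cells independent. Put
\[
y_l=\frac{2N}{n_L}\sum_i I(T_{1i}\in I_l)\psi_i,
\]
summing over the first $\min(\nu,n_L)$ late recruits. Let $\Lambda^*=\Lambda e^{\Lambda t_3}$ and $\mathcal X=[-\Lambda^*,\Lambda^*]^d$. Start from the identity matrix $G_0$ of order $d+1$ and the $(d+1)\times d$ matrix $D_0=0$. For $l=1,\dots,N$ do the following.
\begin{enumerate}[label=(\roman*)]
\item Choose a forecast $m_l\in\mathcal X$ such that the row vector $u_l=(1,m_l)$ satisfies
\begin{equation}\label{vi}
\langle u_lG_{l-1}^{-1}D_{l-1},\,x-m_l\rangle\le0\qquad\text{for all }x\in\mathcal X .
\end{equation}
\item Set $G_l=G_{l-1}+u_l^Tu_l$ and $D_l=D_{l-1}+u_l^T(y_l-m_l)$.
\item Set $\omega_{li}=u_lG_l^{-1}u_i^T$ for $i\le l$.
\end{enumerate}
Step (i) is always possible. The map sending $m$ to the projection of $m+(1,m)G_{l-1}^{-1}D_{l-1}$ on $\mathcal X$ has a fixed point by Brouwer's theorem, and a fixed point satisfies Eq.~\eqref{vi}. Finally, put $W_1=0$ and
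\[
W_k(s)=\sum_{l:\,I_l\subset B_{k-1}}\ \sum_{i\le l}\omega_{li}\,I(s\in I_i),\qquad k\ge2 .
\]
Either set of weights is taken to be zero whenever it is undefined.

\subsection{Cox Model -- Asymptotic Results and Variance Estimation}

The assumptions are listed in Appendix A.1. In brief, A.1--A.3 require bounded intensities with no jump at diagnosis, a nondegenerate Cox model, and independent recruitment. A.4 is finite memory, and A.5 is the rank condition. The proofs are in Appendix A.3.

\begin{theorem}
Under A.1--A.5, the estimator with instrumental weights satisfies
\[
\sqrt n(\widehat\beta-\beta^o)=\frac1{\sqrt n}\sum_{i=1}^n\Gamma^{-1}\xi_i+o_p(1)\xrightarrow{D}N(0,V),\qquad V=\Gamma^{-1}\V(\xi)\Gamma^{-1},
\]
with $\Gamma$ and $\xi$ as in Appendix A.2. The plug-in estimator of $V$ given there is consistent.
\end{theorem}

\begin{theorem}
Under A.1--A.4, the estimator with calibrated weights satisfies
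\[
\E|\widehat\beta-\beta^o|^2\le C\,\frac{\log n}{n},\qquad n\ge2,
\]
where $C$ depends only on $p$, $d$, $\cB$, the windows and the constants in the assumptions.
\end{theorem}

For the converse, let $Z\in\{0,1\}$. Let $\mathcal P$ be the class of laws satisfying A.1--A.3, and let $\mathcal P_M$ be the subclass that is Markov after diagnosis, as in example (i). For a class $\mathcal Q$ write
\[
\mathcal R_n(\mathcal Q)=\inf_{\widehat\beta}\sup_{\mathcal Q}\{\E(\widehat\beta-\beta^o)^2\}^{1/2},
\]
where the infimum is over all estimators based on the survey.

\begin{theorem}
Let $Z$ be binary. Suppose that $t_3-t_2\le1/(4\Lambda)$, that $0$ is interior to $\cB$, and that the constant $c_0$ in A.2--A.3 is small enough. Then:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal R_n(\mathcal P_M)\asymp\sqrt{\log n/n}$.
\item $\mathcal R_n(\mathcal P)\asymp n^{-1/3}$.
\item If $Z$ may jump at diagnosis, then $\beta^o$ is not identified by the survey, even in the Markov model.
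\end{enumerate}
\end{theorem}

If the covariates are tracked during follow-up, the incident cases give a PL estimator $\widetilde\beta$. The prevalent cases then improve it in every direction.

\begin{corollary}
Assume A.1--A.5. Suppose that $\widetilde\beta$ has its usual martingale expansion \citep{andersen}, with positive definite asymptotic variance $V_{PL}$. Then $\widetilde\beta$ and the estimator of Theorem 1 are asymptotically independent. The combination $\widetilde\beta+V_{PL}(V_{PL}+V)^{-1}(\widehat\beta-\widetilde\beta)$, with the variances consistently estimated, has asymptotic variance
\[
V_{PL}-V_{PL}(V_{PL}+V)^{-1}V_{PL}\prec V_{PL}.
\]
\end{corollary}

If instead the covariates are measured only at recruitment, PL suffers from regression dilution. The incident cases then pose the mirror image of our problem. Reverse the order of the bins and cells, replace $\cL$ by an early window $[t_0,t_1)$, and let $\chi$ be supported on $(t_2,t_3]$. The indicator $H$ keeps its meaning, and $\psi$ is the vector of state indicators.

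\begin{corollary}
Assume A.1--A.3, and let $Z$ be a finite-state Markov covariate \emph{before} diagnosis, in the sense of example (i). Let $t_1-t_0\le1/(4\Lambda)$. On $[t_0,t_1)$, let the recruitment density and the probability of being healthy in each state be at least $c_0$. Suppose that diagnoses up to age $t_3$ are recorded for everyone recruited in $[t_0,t_2)$. Then Theorem 2 holds for the mirrored estimator. So does Theorem 1, if the mirrored form of A.5 holds.
\end{corollary}

\section{Numerical Illustration}

The following population calculation shows the mechanism. Half of the healthy population smokes at every age, and the hazard ratio is 3, so $3/4$ of new patients smoke. Patients quit with a half-life of five years, and there is no mortality. The proportions of smokers are:
\begin{center}
\begin{tabular}{lccc}
\hline
&Diagnosed at 40&Diagnosed at 45&Diagnosed at 50\\
\hline
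Recruited at 60&$3/64$&$3/32$&$3/16$\\
Recruited at 50&$3/16$&$3/8$&not observed\\
\hline
\end{tabular}
\end{center}
At age 60, the last cohort has an odds ratio of $3/13$ against the healthy participants, and smoking appears strongly protective. In the first row, the weights $-2$ and $3$ on the first two cohorts reproduce the third. The same weights in the second row give $-2(3/16)+3(3/8)=3/4$, which restores the hazard ratio 3. The weights were found without knowing the quitting rate, or that it was constant.

\section{Discussion}

A post-diagnosis measurement need not rule out time-dependent covariates. Under our assumptions, what decides the attainable rate is how the measurement deteriorates. Gradual change with finite memory can be undone, together with selective mortality, at a cost of at most $\sqrt{\log n}$. Unrestricted duration effects lead to a nonparametric rate. An instantaneous change, such as a reporting bias that appears on the day of diagnosis, cannot be undone from the survey.

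The method lets participants recruited at different ages stand in for one another. Our assumptions therefore exclude birth-cohort effects and participation that depends on health. The model is not nested with that of \cite{keret}, which allows covariate-dependent recruitment and a log-linear effect of onset age on mortality. Continuous covariates that affect mortality are covered only when Eq.~\eqref{fm} holds.

Our results concern rates and limit laws. We have not run simulations, and we do not claim that $V$ is the efficiency bound. As Section 3 shows, the weights can be large and of either sign, so a prevalent case may be worth considerably less than a case whose exposure at onset is known. The optimal choice of $\psi$, $\chi$ and the windows remains open.

\appendix
\section{Appendix}

\subsection{Assumptions}

\begin{enumerate}[label=A.\arabic*]
\item Given the entire past, including any hidden variables, the intensities of diagnosis, death and jumps of $Z$ sum to at most $\Lambda$. No two of these events occur at the same instant.
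\item Eq.~\eqref{cox} holds with $\beta^o\in\cB$. The smallest eigenvalue of
\[
\int_{\cT}h_{012}(t)\V\{Z(t)\mid T_1>t,T_2>t\}\,dt
\]
is at least $c_0>0$.
\item The participants are i.i.d. Given $R=r$, the life history has the population law conditioned on $T_2>r$. The age $R\in[0,t_3]$ has a density $g\le1/c_0$, with $g\ge c_0$ on $[t_1,t_3]$.
\item Eq.~\eqref{fm} holds, and the supremum norms and Lipschitz constants of the $b_a$ are at most $C_0$.
\item $M$ is invertible, and $\beta^o$ is interior to $\cB$.
\end{enumerate}

\subsection{Explicit Form of the Influence Function}

Let $\sigma(\beta,t)$ be $\pi_f(t)$ for $f(z)=e^{\beta^Tz}$, and put
\[
\Gamma=\int_{\cT}h_{012}(t)\,\sigma(\beta^o,t)^2\,\nabla_\beta^2\log\sigma(\beta^o,t)\,dt .
\]
For given $a$ and $f$, write $c(t)=b_a(t)\pi_f(t)$ and $F=\int_{\cT}c(t)x(t)\,dt$, a $d\times d$ matrix. Define
\begin{align}
\xi(a,f)={}&\frac{I(R\in\cL)}{\Pr(R\in\cL)}\,\psi\left\{I(T_1\in\cT)c(T_1)-FM^{-1}\chi(T_1)\right\}\nonumber\\
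&+\frac{I(R\in\cT)}{g(R)}\,x(R)M^{-1}\zeta,\label{if}\\
\zeta={}&\pi_f(R)\chi(T_1)Z_{[a]}+Mb_a(R)Hf(Z)-2Mc(R).\nonumber
\end{align}
The $a$th coordinate of $\xi$ is $\xi(a,e^{\beta^{oT}z})-\xi(0,z_{[a]}e^{\beta^{oT}z})$.

To estimate $V$, replace $\Gamma$ by $-\nabla\widehat U(\widehat\beta)$, and $(\beta^o,M,\Pr(R\in\cL))$ by $(\widehat\beta,\widehat M,n_L/n)$. On $B_k$, replace $x/g$ by $n\widehat X_k/n_k$, and replace $\pi_f$ and $Mb_a$ by the bin means of $Hf(Z)$ and $\chi(T_1)Z_{[a]}$. This gives a value $\widehat c_k$ of $c$ on $B_k$, and we replace $F$ by $\sum_k\widehat c_k\widehat X_k$. The estimator of $V$ is the empirical variance of the resulting values of $\Gamma^{-1}\xi_i$.

\subsection{Proofs}

Throughout, $C$ is a constant as in Theorem 2, and $n$ is large. In the proof of Theorem 1, $C$ may also depend on $\chi$ and $M$. Write $S(t)=\Pr(T_2>t)$.

By A.1, the probability of being alive and healthy is at least $e^{-\Lambda t_3}$, and the density of $T_1$ is at most $\Lambda$. The conditional probability of any transition in $(t,t']$ is at most $\Lambda(t'-t)$. Hence $|v_a|\le\Lambda^*$ and $x(s)\in\mathcal X$. Moreover, $v_a(s,\cdot)$ and $\pi_f$ are $C$-Lipschitz, uniformly in $s$ and in $|f|\le1$.

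\medskip\noindent\underline{Finite memory}

\begin{proof}[Proof of Lemma 1]
Let $Q$ solve $\partial_tQ(s,t)=Q(s,t)A(t)$, with $Q(s,s)$ the identity. Then $Q(s,r)=Q(s,t)Q(t,r)$. By Gr\"onwall's inequality, $Q$ and its inverse are bounded and Lipschitz. Define $\iota$ by $\iota(s)\,ds=\E\{\varphi(T_1)I(T_1\in ds)\}$. By Eq.~\eqref{lin},
\[
\E\{\varphi(t)I(T_1\in ds)\}=\iota(s)Q(s,t)\,ds,\qquad v_a(s,t)=\iota(s)Q(s,t)e_a/S(t).
\]

(a) We have $x(s)=\iota(s)Q(s,t_2)\bar Q$, where $\bar Q=\E\{Q(t_2,R)/S(R)\mid R\in\cL\}$. In the row-sum norm, $Q(t_2,r)$ is within $e^{1/2}-1<2/3$ of the identity for $r\in\cL$. Since $1/S\ge1$, the matrix $\bar Q$ is invertible, with inverse of norm at most 3. Take $b_a(t)=\bar Q^{-1}Q(t,t_2)^{-1}e_a/S(t)$.

(b) Put $q_a(r)=Q(0,r)e_a/S(r)$, and let $\mathcal W_t$ be the span of $q_a(r)$ over all $a$ and all $r\in[t,t_3]$. These subspaces of $\mathbb R^{d'}$ decrease in $t$, so they change at no more than $d'$ ages. If $[t_1,t_2]$ avoids these ages, then $q_a(t)\in\mathcal W_{t_2}$ for $t\in\cT$.

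Let $\Psi$ have the columns $\E\{q_a(R)I(R\in J)\mid R\in\cL\}$. They lie in $\mathcal W_{t_2}$. They span it when the partition is fine, because the $q_a$ are continuous and $g>0$. Thus $q_a(t)=\Psi b_a(t)$ with $b_a=\Psi^+q_a$, where $\Psi^+$ is the pseudoinverse. Finally, $x(s)=\iota(s)Q(0,s)^{-1}\Psi$ and $v_a(s,t)=\iota(s)Q(0,s)^{-1}q_a(t)$, which gives Eq.~\eqref{fm}.
\end{proof}

\noindent\underline{Two reductions}

\medskip
Define
\begin{align*}
\Theta(a,f)&=\int_{\cT}v_a(t,t)\pi_f(t)\,dt,\\
\widehat\Theta(a,f)&=\sum_{k:\,n_k\ge2}\frac1{n_k(n_k-1)}\sum_{\substack{i\ne j\\R_i,R_j\in B_k}}W_k(T_{1i})Z_{i[a]}H_jf(Z_j).
\end{align*}
The $a$th coordinate of $\widehat U(\beta)$ is $\widehat\Theta(a,e^{\beta^Tz})-\widehat\Theta(0,z_{[a]}e^{\beta^Tz})$. Let $U(\beta)$ be the same expression with $\Theta$ in place of $\widehat\Theta$.

Let $\Omega$ be the event that $n_L$ and all the $n_k$ are within a factor $1\pm n^{-1/12}$ of their means. We always have $K\le\lceil n^{2/3}\rceil$, so Chernoff's bound gives $\Pr(\Omega^c)=o(1/n)$. Since $\cB$ is compact, $\Omega^c$ is negligible in every risk bound.

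Let $\cG$ be generated by the bin or window to which each participant belongs, the data of the late recruits, and $\nu$. The weights are $\cG$-measurable. A bar with subscript $k$ denotes an average over the law of $R$ given $R\in B_k$.

\begin{lemma}
Under A.1 and A.3, on $\Omega$ and for $|f|\le1$,
\[
\E(\widehat\Theta\mid\cG)=\sum_k\bar\pi_{f,k}\int W_k(s)\bar v_{a,k}(s)\,ds,\qquad
\V(\widehat\Theta\mid\cG)\le\frac{CK}n\sum_k\int W_k^2 .
\]
\end{lemma}

\begin{proof}
Given $\cG$, the bins are independent and the participants in each bin are i.i.d. The mean follows because $i\ne j$. The $k$th term is a U-statistic of order two. Its variance is at most $2/n_k\le CK/n$ times the second moment of its kernel, and that moment is at most $\Lambda^*\int W_k^2$.
\end{proof}

\begin{lemma}
Under A.1--A.3, $|\widehat\beta-\beta^o|\le C\sup_{\cB}|\widehat U-U|$, and $-\nabla U(\beta^o)=\Gamma$ is positive definite. If $\E\{I_\Omega(\widehat\Theta-\Theta)^2\}\le\epsilon^2$ for all $a$ and all $|f|\le1$, then $\E(I_\Omega|\widehat\beta-\beta^o|^2)\le C\epsilon^2$.
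\end{lemma}

\begin{proof}
By Eq.~\eqref{diag},
\[
U(\beta)=\int_{\cT}h_{012}(t)\,\sigma(\beta^o,t)\sigma(\beta,t)\{\nabla\log\sigma(\beta^o,t)-\nabla\log\sigma(\beta,t)\}\,dt .
\]
Thus $U(\beta^o)=0$ and $-\nabla U(\beta^o)=\Gamma$. The Hessian of $\log\sigma$ is the variance of $Z(t)$ among the healthy, after tilting by $e^{\beta^TZ(t)}$. The tilt and $\sigma$ are bounded above and below. Hence A.2 gives $\Gamma\succ0$ and $(\beta^o-\beta)^TU(\beta)\ge|\beta-\beta^o|^2/C$ on $\cB$. As $|\widehat U(\widehat\beta)|\le|\widehat U(\beta^o)|$, we obtain
\[
|\widehat\beta-\beta^o|\le C|U(\widehat\beta)|\le2C\sup_{\cB}|\widehat U-U| .
\]
For the last claim, expand $e^{\beta^Tz}=\sum_\alpha\beta^\alpha z^\alpha/\alpha!$ over multi-indices. Every monomial is bounded by 1 on $[-1,1]^p$, and $\sum_\alpha\sup_{\cB}|\beta^\alpha|/\alpha!<\infty$. Since $\widehat\Theta-\Theta$ is linear in $f$, Minkowski's inequality completes the proof.
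\end{proof}

Under A.4, put $c_k=\bar b_{a,k}\bar\pi_{f,k}$ and $X_k=\int_{B_k}x$. Then
\begin{equation}\label{ck}
\Theta=\int_{\cT}x(t)c(t)\,dt,\qquad |X_k|\le C/K,\qquad |c_k-c(t)|\le C/K\ \text{ on }B_{k-1}\cup B_k ,
\end{equation}
where $B_0$ is empty.

\medskip\noindent\underline{Normality}

\begin{proof}[Proof of Theorem 1]
Fix $a$ and a bounded $f$, and work on $\Omega$. Let $Y_k$ be the U-statistic of bin $k$ with kernel $\chi(T_{1i})Z_{i[a]}H_jf(Z_j)$. Given $\cG$, the $Y_k$ are independent, with variances $O(K/n)$. By Eq.~\eqref{fm}, their means are $Mc_k$. Write
\begin{equation}\label{split}
\widehat\Theta=\tr\Big(\widehat M^{-1}M\sum_kc_k\widehat X_k\Big)+\tr\Big\{\widehat M^{-1}\sum_k(Y_k-Mc_k)\widehat X_k\Big\}.
\end{equation}

Let $\widehat F=n_L^{-1}\sum_{R_i\in\cL}I(T_{1i}\in\cT)c(T_{1i})\psi_i$. By Eq.~\eqref{ck}, $\sum_kc_k\widehat X_k=\widehat F+O(1/K)$, and $1/K=o(n^{-1/2})$. The matrices $\widehat F$ and $\widehat M$ are sample means, and $\tr F=\Theta$. The first term of Eq.~\eqref{split} therefore equals
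\[
\Theta+\tr(\widehat F-F)-\tr\{M^{-1}(\widehat M-M)F\}+o_p(n^{-1/2}).
\]
This yields the first line of Eq.~\eqref{if}, which has mean zero given $R\in\cL$.

In the second term of Eq.~\eqref{split} we make three replacements, each at a cost of $o_p(n^{-1/2})$.

First, replace $\widehat X_k$ by $X_k$. Since $\sum_k|\widehat X_k-X_k|^2=O_p(1/n)$, the change in the sum has conditional second moment $O_p(K/n^2)$. The new sum is $O_p(n^{-1/2})$, so $\widehat M$ can be replaced by $M$.

Second, replace $Y_k-Mc_k$ by its H\'ajek projection. The remainders are conditionally independent and centred, with variances $O(K^2/n^2)$. They contribute a variance of $O(K/n^2)$. The projection is the bin mean of
\[
\bar\pi_{f,k}\,\chi(T_{1i})Z_{i[a]}+M\bar b_{a,k}H_if(Z_i)-2Mc_k .
\]
This variable differs from $\zeta_i$ by a centred variable of size $O(1/K)$. We are left with
\[
\frac1n\sum_k\sum_{R_i\in B_k}\frac{nX_k}{n_k}M^{-1}\zeta_i .
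\]

Third, replace $nX_k/n_k$ by $x(R_i)/g(R_i)$. The $\zeta_i$ are bounded, and they are independent and centred given all recruitment ages. The conditional variance of the change is thus at most
\[
\frac C{n^2}\sum_k\sum_{R_i\in B_k}\Big|\frac{nX_k}{n_k}-\frac{x(R_i)}{g(R_i)}\Big|^2 .
\]
On $\Omega$, $nX_k/n_k-X_k/\int_{B_k}g\to0$ uniformly in $k$. The bounded step function with values $X_k/\int_{B_k}g$ converges to $x/g$ almost everywhere, by Lebesgue's differentiation theorem. The variance is therefore $o_p(1/n)$.

We have shown that $\widehat\Theta-\Theta=n^{-1}\sum_i\xi_i(a,f)+o_p(n^{-1/2})$. Also, $\sup_{|f|\le1}|\widehat\Theta|\le C\|\widehat M^{-1}\|\sum_k|\widehat X_k|=O_p(1)$. The power series used in Lemma 3 then shows that $\widehat U\to U$ and $\nabla\widehat U\to\nabla U$ uniformly on $\cB$, in probability.

By Lemma 3, $\widehat\beta$ is consistent. With probability tending to one it is an interior minimizer of $|\widehat U|^2$ at which $\nabla\widehat U$ is invertible, so $\widehat U(\widehat\beta)=0$. A Taylor expansion gives the stated representation, and the central limit theorem applies because $\xi$ is bounded.

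Each bin holds on the order of $n^{1/3}$ participants. By Bernstein's inequality and a union bound, the binwise estimates of Appendix A.2 approach their population counterparts uniformly in $k$. With the convergence of step functions above, the plug-in values satisfy $n^{-1}\sum_i|\widehat\xi_i-\xi_i|^2=o_p(1)$. This proves consistency of the variance estimator.
\end{proof}

\noindent\underline{The uniform rate}

\medskip
Condition on the bin and window memberships, on $\Omega$. Extend the late recruits to an infinite i.i.d.\ sequence and use the first $\nu$ of them. This alters $\widehat\beta$ only when $\nu>n_L$, an event of exponentially small probability. The $y_l$ are now independent, with means $x_l=N\int_{I_l}x\in\mathcal X$, and $\E|y_l-x_l|^2\le CN/n_L\le C$.

We use a fixed rule to select $m_l$ in Eq.~\eqref{vi}, so that $m_l$ is a function of $y_1,\dots,y_{l-1}$. The lexicographically smallest solution is a measurable choice. Put
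\[
\lambda_l=u_lG_l^{-1}u_l^T,\qquad \widetilde x_l=\sum_{i\le l}\omega_{li}x_i .
\]
Thus $\widetilde x_l$ is the true signature of the synthetic copy of cohort $l$.

\begin{lemma}
We have $\sum_{i\le l}\omega_{li}^2\le\lambda_l$ and $\sum_{l\le N}\lambda_l\le C\log n$. For every $L\le N$,
\[
\E\Big|\frac1N\sum_{l\le L}(\widetilde x_l-x_l)\Big|^2\le C\,\frac{\log n}n .
\]
\end{lemma}

\begin{proof}
Since $\sum_{i\le l}u_i^Tu_i=G_l-G_0$,
\begin{equation}\label{om}
\sum_{i\le l}\omega_{li}^2+|u_lG_l^{-1}|^2=\lambda_l,\qquad \sum_{i\le l}\omega_{li}u_i=u_l-u_lG_l^{-1}.
\end{equation}
Also, $1-\lambda_l=\det G_{l-1}/\det G_l>0$. Hence $\sum_l\lambda_l\le\log\det G_N\le C\log n$, as the $u_l$ are bounded.

For any sequence of row vectors $\varepsilon_l$, define
\[
E_l=\sum_{i\le l}u_i^T\varepsilon_i,\qquad \Phi_l=\tr(E_l^TG_l^{-1}E_l),\qquad r_l=u_lG_l^{-1}E_{l-1}.
\]
The Sherman--Morrison formula reads $G_l^{-1}=G_{l-1}^{-1}-(1-\lambda_l)G_{l-1}^{-1}u_l^Tu_lG_{l-1}^{-1}$. It gives $r_l=(1-\lambda_l)u_lG_{l-1}^{-1}E_{l-1}$ and
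\[
\Phi_l=\Phi_{l-1}-\frac{|r_l|^2}{1-\lambda_l}+2\langle r_l,\varepsilon_l\rangle+\lambda_l|\varepsilon_l|^2 .
\]
Summing over $l$,
\begin{equation}\label{pot}
\Phi_L+\sum_{l\le L}|r_l|^2\le2\sum_{l\le L}\langle r_l,\varepsilon_l\rangle+\sum_{l\le L}\lambda_l|\varepsilon_l|^2 .
\end{equation}

We apply this twice. For $\varepsilon_l=y_l-m_l$ we have $E_l=D_l$. Given $y_1,\dots,y_{l-1}$, the mean of $\langle r_l,\varepsilon_l\rangle$ is then $\langle r_l,x_l-m_l\rangle$, which is nonpositive by Eq.~\eqref{vi}. For $\varepsilon_l=y_l-x_l$ this conditional mean is zero. In both cases $\lambda_l$ is determined by the past, and the conditional mean of $|\varepsilon_l|^2$ is at most $C$. So the left side of Eq.~\eqref{pot} has expectation at most $C\log n$ in both cases.

For fixed $(u_l)$, that left side is a nonnegative quadratic form in $(\varepsilon_l)$. Taking the difference of the two sequences, we conclude that for $\varepsilon_l=x_l-m_l$,
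\begin{equation}\label{key}
\E\Phi_L+\sum_{l\le L}\E|r_l|^2\le C\log n .
\end{equation}

Keep this last choice of $\varepsilon_l$, which is bounded. We have $\widetilde x_l=\sum_{i\le l}\omega_{li}m_i+r_l+\lambda_l\varepsilon_l$. By Eq.~\eqref{om}, $|\widetilde x_l-m_l|\le\sqrt{\lambda_l}+|r_l|+C\lambda_l$. Eq.~\eqref{key} and the Cauchy--Schwarz inequality give
\[
\E\Big|\sum_{l\le L}(\widetilde x_l-m_l)\Big|^2\le N\sum_{l\le L}\E|\widetilde x_l-m_l|^2\le CN\log n .
\]
The first coordinate of $u_l$ is 1, so $\sum_{l\le L}(x_l-m_l)$ is the first row of $E_L$. By the Cauchy--Schwarz inequality, its squared norm is at most $(G_L)_{11}\Phi_L=(L+1)\Phi_L$. This also has expectation at most $CN\log n$. Subtract the two sums and use $N\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Fix $a$ and $|f|\le1$. Each bin contains $K$ cells, so
\[
\int W_k^2\le\frac KN\sum_{l:\,I_l\subset B_{k-1}}\sum_{i\le l}\omega_{li}^2\le\frac1K\sum_{l:\,I_l\subset B_{k-1}}\lambda_l .
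\]
Lemmas 2 and 4 give $\V(\widehat\Theta\mid\cG)\le C\log n/n$.

Put $\Delta_k=N^{-1}\sum_{l\le kK}(\widetilde x_l-x_l)$, with $\Delta_0=0$. Then $\int W_kx=X_{k-1}+\Delta_{k-1}-\Delta_{k-2}$. By Lemma 2 and Eq.~\eqref{fm},
\[
\E(\widehat\Theta\mid\cG)=\sum_{k=2}^KX_{k-1}c_k+\sum_{k=2}^K(\Delta_{k-1}-\Delta_{k-2})c_k .
\]
By Eq.~\eqref{ck}, the first sum is $\Theta+O(1/K)=\Theta+O(n^{-1/2})$. The $c_k$ are nonrandom. Summation by parts and Minkowski's inequality bound the $L^2$ norm of the second sum by
\[
\max_k(\E|\Delta_k|^2)^{1/2}\Big(|c_K|+\sum_{k<K}|c_{k+1}-c_k|\Big)\le C\sqrt{\log n/n}.
\]
Hence $\E\{I_\Omega(\widehat\Theta-\Theta)^2\}\le C\log n/n$, and Lemma 3 applies. Small $n$ are covered by the compactness of $\cB$.
\end{proof}

\noindent\underline{Minimax rates}

\begin{proof}[Proof of Theorem 3]
\emph{Upper bounds.} Part (a) follows from Lemma 1(a) and Theorem 2. For (b), take $K=\lceil n^{1/3}\rceil$ and let $W_k$ be the indicator of $B_{k-1}$. Since $v_a(s,\cdot)$ and $\pi_f$ are Lipschitz, Lemma 2 gives a bias of $O(1/K)$ and a variance of $O(K/n)$. Now apply Lemma 3.

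\emph{A family of laws.} Let $R$ be uniform on $[0,t_3]$, let there be no deaths before $t_3$, and put $\mu=\Lambda/4$. Let $\rho(t)\ge1/2$ be smooth and nondecreasing, with $\rho-1/2$ and $\rho'$ small. For small $\beta\ge0$ set
\[
h_{012}=\frac{\mu}{1-\rho+\rho e^\beta},\qquad
\gamma=\frac{\rho(1-\rho)(e^\beta-1)}{1+\rho(e^\beta-1)} .
\]
Start with $\Pr\{Z(0)=1\}=\rho(0)$, and let healthy people move from 0 to 1 at rate $(\rho'+\mu\gamma)/(1-\rho)$. The forward equations show that the probabilities of being healthy in states 1 and 0 are $e^{-\mu t}\rho(t)$ and $e^{-\mu t}\{1-\rho(t)\}$. The exposed fraction among those diagnosed at $s$ is $\rho(s)+\gamma(s)$.

The law of the survey therefore depends on $\beta$ only through
\[
\eta_\beta(s,t)=\Pr\{Z(t)=1\mid T_1=s\},\qquad s<t .
\]
In the constructions below $\eta_\beta$ is close to $1/2$. The Kullback--Leibler divergence between the $n$-sample laws for $\beta$ and for 0 is then at most
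\begin{equation}\label{kl}
Cn\iint_{s<t\le t_3}(\eta_\beta-\eta_0)^2\,ds\,dt .
\end{equation}
If this is at most a constant $\kappa$, every test between the two laws has error probabilities summing to at least $e^{-\kappa}/2$ \citep[Theorem 2.2]{tsybakov}. Every estimator then has mean squared error at least $\beta^2e^{-\kappa}/16$ under one of them.

\emph{Lower bound in (a).} Put $\ell=(\log n)/(4t_3)$ and $\rho(t)=1/2+n^{-1/3}e^{\ell t}$, so that $n^{-1/3}\le\rho-1/2\le n^{-1/12}$. Let
\[
w(t)=1+\frac{\gamma(t)}{\rho(t)-1/2}.
\]
This function is nonincreasing, because $\gamma$ is nonincreasing in $\rho\ge1/2$. Also $|w'|\le C\beta\ell n^{1/3}$. After diagnosis, let $Z$ flip in each direction at rate $-w'(t)/\{2w(t)\}$. This is a Markov process, and
\[
\eta_\beta(s,t)=\frac12+\Big\{\rho(s)+\gamma(s)-\frac12\Big\}\frac{w(t)}{w(s)}=\rho(s)+\gamma(t)e^{-\ell(t-s)} .
\]
Since $\gamma\le C\beta$, Eq.~\eqref{kl} is at most $Cn\beta^2/\ell$. Take $\beta=\sqrt{\ell/n}$. All rates of covariate change then tend to zero, so A.1 holds. The integral in A.2 tends to $\Lambda/16$. Both laws thus belong to $\mathcal P_M$ when $c_0$ is small.

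\emph{Lower bound in (b).} Take $\rho=1/2$, so that $\gamma\asymp\beta$ is constant. Let
\[
\eta_\beta(s,t)=1/2+\{\gamma-\mu(t-s)\}_+ .
\]
This is achieved by moving patients from 1 to 0 at rate $\mu/\eta_\beta(s,t)\le2\mu$ while $t-s<\gamma/\mu$. These laws belong to $\mathcal P$, and Eq.~\eqref{kl} is at most $Cn\beta^3$. Take $\beta=n^{-1/3}$.

\emph{Part (c).} Take $\rho=1/2$, redraw $Z$ by a fair coin at diagnosis, and keep it fixed afterwards. Then $\eta_\beta=1/2$, so the law of the survey does not depend on $\beta$.
\end{proof}

\noindent\underline{Incident cases}

\begin{proof}[Proof of Corollary 1]
The influence function of $\widetilde\beta$ is a martingale integral over ages after $R$. It has mean zero given the history up to recruitment, and $\xi$ is a function of that history. The two estimators are therefore jointly asymptotically normal and uncorrelated. The variance of the combination follows by direct calculation.
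\end{proof}

\begin{proof}[Proof of Corollary 2]
Define $v_a(s,t)$ for $s\ge t$ by the same formula as before. Let $P(t,s)$ be the transition matrix among the healthy states. Let $h(s)$ be the column of their onset intensities, and let $\Pi(t)$ be the diagonal matrix of their probabilities among the living. With $z_a$ the row of the values of $Z_{[a]}$ in these states,
\[
v_a(s,t)=z_a\Pi(t)P(t,s)h(s).
\]
This is bounded by $\Lambda$, and it has the diagonal of Eq.~\eqref{diag}. The mirrored signature is
\[
x(s)^T=\bar P\,P(t_1,s)h(s),\qquad \bar P=\E\{\Pi(R)P(R,t_1)\mid t_0\le R<t_1\}.
\]
Each row of $\bar P$ is a factor of at least $c_0$ times an average of the corresponding rows of $P(r,t_1)$. These matrices are within $2/3$ of the identity in the row-sum norm, so $\|\bar P^{-1}\|\le3/c_0$. Eq.~\eqref{fm} therefore holds for $s\ge t$, with the bounded Lipschitz function
\[
b_a(t)^T=z_a\Pi(t)P(t_1,t)^{-1}\bar P^{-1}.
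\]
Lemmas 2--4 and the proofs of Theorems 1 and 2 use only Eqs.~\eqref{diag} and \eqref{fm}, the bounds on $v_a$, $\pi_f$ and $g$, and independence between participants. They never use the fact that a case has $H=0$. They therefore apply with the order of ages reversed.
\end{proof}

\end{document}
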